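# Norm-free online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give online learning algorithms for logistic regression and other log-concave models whose regret on randomly ordered data depends on neither the scale of the features nor the norm of the competing predictor. For logistic regression in $d$ dimensions, the excess loss at round $t$ against any predictor with outputs bounded by $C\le\infty$ is $O\big(\frac dt\ln(2+\min\{C,t/d\})\big)$. The learner has no parameters and runs in polynomial time, and a matching lower bound shows that this is the minimax rate.

## 1 Introduction

Most guarantees for learning a linear model begin by fixing a bound on the features and a bound on the weights. Neither number belongs to the prediction problem. The first changes when a feature is recorded in other units, and the second is infinite when the classes are separable. In practice they return as a normalization step and a regularization constant, both left to the user.

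Ross, Mineiro and Langford (2013) showed that an online learner can take over the normalization. Two traces of scale remain in their regret bound. It is proportional to a prescribed limit $C$ on the outputs of the competing predictor. It also grows with a ratio of feature magnitudes, even when the examples arrive in random order.

Can scale be removed altogether, at the best statistical rate and in polynomial time? For least squares with bounded responses it can: Forster and Warmuth (2002) obtain excess loss $O(d/t)$ with no assumption on the inputs or the weights. Their argument relies on the loss being quadratic. We answer the question for logistic regression, by an argument that relies on convexity instead.

### 1.1 The Cost of Scale

Suppose that $\|x\|\le1$ and that the competing weights satisfy $\|u\|\le B$. Bayesian averaging has regret $O(d\ln(BT))$ for the logistic loss and runs in polynomial time (Kakade and Ng, 2004; Foster et al., 2018). On independent data this gives an excess loss of order
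$$\frac{d\ln(Bt)}{t}.$$
Shrinking one feature by a factor $s$ multiplies its weight by $s$, so a change of units can make the bound useless. Whitening does not cure this, because the best weights can be arbitrarily large on whitened data too.

Later scale invariant algorithms improve on that of Ross et al. (Orabona et al., 2015; Kotłowski, 2017; Kempka et al., 2019; Mhammedi and Koolen, 2020). Their regret is of order $\sqrt T$ and grows with the size of the comparator. In the worst case, a learner that commits to one weight vector before seeing the input cannot attain a rate of $\mathrm{poly}(B)/t$ (Hazan et al., 2014).

Two results are closest to ours. Mourtada and Gaïffas (2022) remove the factor $\ln t$ by a leave-one-out argument, but pay $B^2$. Qian, Rakhlin and Zhivotovskiy (2024) remove $B$ by using a prior built from the inputs. We know of no polynomial time implementation of their norm-free method. For $B\ge\sqrt d$ and $t\ge d$ the comparison is as follows.

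| Method | Order of excess loss | Polynomial time |
|---|---|---|
| Bayesian averaging | $d\ln(Bt)/t$ | yes |
| Mourtada and Gaïffas | $(d+B^2)/t$ | yes |
| Qian et al. | $d\ln(t)/t$ | not known |
| This paper (optimal for $d\ge3$) | $d\ln(2+\min\{B/\sqrt d,\,t/d\})/t$ | yes |

There is a similar gap for exp-concave losses. Rates of order $d/t$ are known under boundedness or Lipschitz conditions (Koren and Levy, 2015; Mehta, 2017). Without such conditions, the regret bounds of Cover (1991) and Hazan et al. (2007) give $d\ln(t)/t$.

### 1.2 Contributions

We introduce a Bayesian learner that gives each past example a random weight, spread evenly on a logarithmic scale. We prove leave-one-out bounds for it, with leading constant one, for arbitrary nonnegative convex losses. When the learner's own loss is capped, the bounds involve no Lipschitz constant and no diameter.

We use these bounds to determine the minimax excess loss of logistic regression up to a universal constant, for all $t\ge d\ge3$ and all output bounds $1\le C\le\infty$. A single polynomial time learner, invariant under all invertible linear maps of the features, attains it for every $C$ at once. The lower bound shows that the least squares rate $d/t$ is impossible here.

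We also obtain norm-free bounds for softmax and other log-linear models, and the rate $\ln(1+d/t)$ for unbounded exp-concave losses. No result assumes that the model is correct.

## 2 Notation

Example $i$ has an input $x_i$, a label $y_i$ and a loss $\ell_i(w)$ on weights $w\in\mathbb R^d$. Except in Section 5.1, losses are finite, nonnegative and convex. Their gradients exist almost everywhere, which is all we need. For a probabilistic model with $K$ labels, $\ell_i(w)=-\ln p_w(y_i\mid x_i)$.

In *logistic regression*, $y=\pm1$ and $p_w(y\mid x)=1/(1+e^{-yw^\top x})$, and we call $w^\top x$ the *output*. In a *log-linear model*, $x$ is a $K\times d$ matrix and $p_w(y\mid x)\propto e^{(xw)_y}$. The outputs are then the pairwise differences of the entries of $xw$.

A *domain* is a nonempty compact convex subset of $\mathbb R^d$. Volumes and gradients are taken within its affine hull.

## 3 The algorithm

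At round $t$ the learner uses a domain $\mathcal W_t$. It may depend on the inputs $x_1,\dots,x_t$, but not on their order or their labels. Our main choice is
$$\mathcal W_t^C=\{w:\text{all outputs of } w \text{ on } x_1,\dots,x_t\text{ lie in }[-C,C]\},$$
restricted to the orthogonal complement of the weights whose outputs on these inputs all vanish.

The simplest learner is the classical Bayesian mixture with a flat prior.

> **Algorithm 1: FB** (domains $\mathcal W_t$)
>
> At each round $t$:
> 1. Observe $x_t$ and form $\mathcal W_t$.
> 2. Let $\pi_t(w)\propto\exp\big(-\sum_{i<t}\ell_i(w)\big)$ on $\mathcal W_t$.
> 3. Predict $\mathbb E_{w\sim\pi_t}\,p_w(\cdot\mid x_t)$.

FB (Flat Bayes) suffices when the likelihood is concave. When it is only log-concave, as in logistic regression, we use RTB (Randomly Tempered Bayes). It takes a finite measure $\omega$ on $(0,1]$, which may vary with $t$. We write $|\omega|$ for its total mass.

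> **Algorithm 2: RTB** (domains $\mathcal W_t$, measure $\omega$)
>
> At each round $t\ge d$ (predict uniformly before then):
> 1. Observe $x_t$ and form $\mathcal W_t$.
> 2. Draw $\beta_1,\dots,\beta_{t-1}$ independently from $\omega/|\omega|$.
> 3. Let $\pi_t(w)\propto\exp\big(-\sum_{i<t}\beta_i\ell_i(w)\big)$ on $\mathcal W_t$.
> 4. With $\gamma=d/(2t)$, predict $(1-\gamma)\,\mathbb E_{w\sim\pi_t}\,p_w(\cdot\mid x_t)+\gamma/K$.

With the domain $\mathcal W^C_t$, both algorithms are invariant under invertible linear maps of the features. The flat prior is the uniform law on the attainable output vectors, and such a map does not change that set.

We use two measures, each with density $1/b$ and one atom. If the losses vary by at most $\sigma\ge1$ over the domain, we take
$$\omega(db)=3\,\delta_{1/(3\sigma)}(db)+\mathbf 1\{1/\sigma\le b\le1\}\,\frac{db}{b}.\tag{1}$$
Otherwise we fix a cap $M\ge1$ on the learner's loss and take
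$$\omega(db)=34\,\psi_kM\,\delta_{\epsilon}(db)+\mathbf 1\{\epsilon\le b\le1\}\,\frac{db}{b},\qquad\epsilon=\frac{d}{tM}.\tag{2}$$
Here $\psi_k$ is an isoperimetric constant defined in Section 5.2.2. For logistic regression we can use $\psi_1=4$.

The density $1/b$ is chosen for the following reason. The loss of the mixture on a new example is the integral, over $b\in[0,1]$, of its posterior mean loss when it is added with weight $b$. Convexity controls a different quantity, the sum over examples of weight times posterior mean loss. Density $1/b$ turns the second quantity into the first. The atom covers the weights near zero, where $1/b$ is not integrable.

The integral identity is thermodynamic integration (Gelman and Meng, 1998). Random likelihood weights appear, for another purpose, in the bootstrap of Newton and Raftery (1994).

## 4 The Random Order Setting

Some randomness in the data is necessary. An adversary who controls the order can use bisection in two dimensions to make any sequence of coin flips linearly separable (Littlestone, 1988). Every learner then has regret at least $T\ln2$. We therefore use the exchangeable setting of Corollary 1 of Ross et al.

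1. The adversary chooses any $T$ labeled examples, in any coordinates.
2. The examples are shuffled uniformly at random.
3. On each round $t$:
   - (a) The learner sees $x_t$ and announces a distribution $\hat p_t$ on labels.
   - (b) The learner sees $y_t$ and suffers $\hat\ell_t=-\ln\hat p_t(y_t)$.

### 4.1 Competing against Every Linear Predictor

A comparator $u$ may depend on the whole data set, but not on the shuffle. The excess loss at round $t$ and the regret are
$$r_t(u)=\mathbb E\big[\hat\ell_t-\ell_t(u)\big],\qquad R_T(u)=\sum_{t=1}^Tr_t(u).$$
We bound each $r_t$ separately. An i.i.d. sample is a mixture of shuffled data sets, so this also bounds the excess risk after $t-1$ i.i.d. training examples.

It is convenient to work with the *mix loss*
$$m_t=-\ln\mathbb E_{w\sim\pi_t}\,e^{-\ell_t(w)},$$
which is defined for any losses. For FB it equals $\hat\ell_t$. For RTB, step 4 and the inequality $-\ln(1-\gamma)\le2\gamma$ give
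$$\hat\ell_t\le\min\{m_t,\ \ln(2Kt/d)\}+d/t.\tag{3}$$

## 5 Analysis

We treat concave likelihoods, then bounded losses, then unbounded losses. All proofs are in the appendix.

Fix $t$ and condition on the unordered collection of the first $t$ examples. This fixes the domain $\mathcal W=\mathcal W_t$ and the average loss $\bar\ell=\frac1t\sum_{i\le t}\ell_i$. The example that arrives last is uniform among the $t$. Lemma 2 and Theorems 1–3 hold under this conditioning.

To cover Euclidean norm bounds as well, we allow an extra factor $e^{-\rho(w)}$ in step 3 of RTB, where $\rho(w)=\lambda\|w\|^2/2$. Unless stated otherwise, $\lambda=0$.

**Lemma 1.** *Let $\beta_1,\dots,\beta_t\ge0$. Let $\pi\propto\exp(-\rho-\sum_{i\le t}\beta_i\ell_i)$ on $\mathcal W$, and let $\bar w$ be its mean. For every $u\in\mathcal W$,*
$$\sum_{i\le t}\beta_i\,\mathbb E_\pi\ell_i\le\sum_{i\le t}\beta_i\ell_i(u)+\rho(u)+d.$$
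*Moreover, the numbers $h_i=\beta_i\,\mathbb E_\pi\langle\nabla\ell_i(w),w-\bar w\rangle$ are nonnegative and sum to at most $d$.*

The first inequality is a known property of log-concave densities (see Bobkov and Madiman, 2011). We call $h_i$ the *leverage* of example $i$. For least squares with a flat prior on $\mathbb R^d$, it is the usual leverage score.

### 5.1 Concave Likelihoods

Suppose that each $F_i=e^{-\ell_i}$ is continuous, concave, nonnegative and not identically zero on $\mathcal W$. The losses may be unbounded. Examples are portfolio selection and the estimation of mixture weights.

**Theorem 1.** *For every $u\in\mathcal W$, FB satisfies*
$$\mathbb E\,e^{m_t-\ell_t(u)}\le1+d/t,\qquad\text{and hence}\qquad\mathbb E\,m_t\le\bar\ell(u)+\ln(1+d/t).$$

By concavity, the mean of $\pi_t$ has loss at most $m_t$. In particular, the last iterate of Cover's universal portfolio has expected excess log loss at most $d/t$ on i.i.d. markets. The theorem extends the known bound for Laplace's rule of succession (Catoni, 2004).

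### 5.2 Random Weights

For RTB, define
$$g(b)=-\ln\mathbb E_{w\sim\pi_t}\,e^{-b\ell_t(w)}.$$
Then $g(0)=0$ and $g(1)=m_t$. Under the law proportional to $e^{-b\ell_t}\pi_t$, the loss $\ell_t$ has mean $g'(b)$ and variance $-g''(b)$. Let $h(b)$ be the leverage of example $t$ under this law, that is, when $\beta_t=b$.

**Lemma 2.** *For every $u\in\mathcal W$,*
$$\mathbb E\int b\,g'(b)\,\omega(db)\le\bar\ell(u)\int b\,\omega(db)+|\omega|\,\frac{d+\rho(u)}t,\qquad\mathbb E\int h(b)\,\omega(db)\le|\omega|\,\frac dt .$$

It remains to show that the atom of $\omega$ pays for the part of $\int_0^1g'$ near zero.

#### 5.2.1 Bounded Case

For a bounded loss, the variance $-g''$ changes slowly near zero, and this is enough.

**Theorem 2.** *Run RTB with the measure (1). Suppose that either*

*(a) each $\ell_i$ varies by at most $\sigma$ on $\mathcal W$, or*

*(b) $\lambda>0$ and each $\ell_i$ is Lipschitz with constant $\sigma\sqrt\lambda/2$.*

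*Then for every $u\in\mathcal W$,*
$$\mathbb E\,m_t\le\bar\ell(u)+(3+\ln\sigma)\,\frac{d+\rho(u)}t.$$

The logistic loss varies by at most $C$ on $\mathcal W^C_t$. For $C\ge1$, every comparator with outputs in $[-C,C]$ therefore has
$$r_t(u)\le(4+\ln C)\,\frac dt.\tag{4}$$
No ratio of feature scales appears, and the dependence on $C$ is logarithmic.

If instead $\|x\|\le1$ and $\|u\|\le B$ with $B\ge\sqrt d$, we use the ball of radius $B$ with $\lambda=d/B^2$ and $\sigma=2B/\sqrt d$. This gives
$$r_t(u)=O\Big(\frac dt\ln\frac{2B}{\sqrt d}\Big).\tag{5}$$

#### 5.2.2 Unbounded Case

Without a bound, an example can act as a hard constraint however small its weight is. It may remove most of the posterior and have no loss on what remains. The next lemma shows that such an example must have large leverage.

Let $\psi_k\ge1$ be a number such that
$$\mathbb E|f-\mathbb Ef|\le\psi_k\,\mathbb E\|\nabla f\|\tag{6}$$
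for every Lipschitz $f$ and every log-concave law with identity covariance in dimension at most $k$. One can take $\psi_1=4$ (Bobkov, 1999) and $\psi_k=O(\sqrt{\ln(2k)})$ (Klartag, 2023).

**Lemma 3.** *Let $\mu$ be a compactly supported log-concave law. Let $\ell\ge0$ be a finite convex function of at most $k$ linear forms in $w$. Let $\nu\propto e^{-\ell}\mu$, with mean $\bar w$. Then*
$$\min\{1,-\ln\mathbb E_\mu e^{-\ell}\}\le34\,\psi_k\big(\mathbb E_\nu\ell+\mathbb E_\nu\langle\nabla\ell(w),w-\bar w\rangle\big).$$

Leverages sum to at most $d$, so few examples can be of this kind.

**Theorem 3.** *Suppose that each loss depends on at most $k$ linear forms in $w$, which always holds with $k=d$. Run RTB with the measure (2). For every domain $\mathcal W$ and every $u\in\mathcal W$,*
$$\mathbb E\min\{m_t,M\}\le\bar\ell(u)+\frac dt\Big(102\,\psi_kM+2\ln\frac{tM}d\Big).$$

The size of the domain does not appear. We can therefore make it large enough to contain a nearly optimal predictor for every labeling.

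**Corollary 1.** *For a log-linear model with $K$ labels, there is an invariant choice of $C_t$ with the following property. RTB with domain $\mathcal W_t^{C_t}$, measure (2) and $M=\ln(2Kt/d)$ satisfies*
$$r_t(u)\le108\,\psi_{K-1}\,\frac dt\ln\frac{2Kt}d\qquad\text{for all }u\in\mathbb R^d\text{ and }t\ge d.$$
*For rational inputs, $C_t$ can be computed in polynomial time.*

Theorem 3 also applies to losses that are not likelihoods, such as the hinge loss.

**Corollary 2.** *Let $0<\eta\le1$. Run steps 1–3 of RTB on the losses $\eta\ell_i$, with measure (2), $M=1$ and $k=d$. Draw $w_t$ from $\pi_t$. For every $u\in\mathcal W$,*
$$\mathbb E\min\{\ell_t(w_t),1\}\le(1+\eta)\,\bar\ell(u)+O\Big(\frac{d\ln(2t)}{\eta t}\Big).$$

### 5.3 The Minimax Rate of Logistic Regression

Mixing over a short list of output bounds removes the last parameter. Write $C(u)=\max_{i\le T}|u^\top x_i|$.

**Theorem 4.** *There is a learner for logistic regression that has no parameters, is invariant under invertible linear maps of the features, and satisfies*
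$$r_t(u)=O\Big(\frac dt\ln\big(2+\min\{C(u),\,t/d\}\big)\Big)$$
*for every data set, every round $t$ and every $u\in\mathbb R^d$. In particular, $R_T(u)=O(d\ln^2(2+T/d))$ for all $u$. On rational inputs, a sampling implementation attains the same bounds in time polynomial in the length of the input. All constants are universal.*

The per-round bound cannot be improved, even on i.i.d. data with a known input distribution.

**Theorem 5.** *There is a universal $c>0$ with the following property. Let $t\ge d\ge3$ and $1\le C\le\infty$. For every learner there are a distribution on examples with $\|x\|\le1$, and a vector $u$ with $|u^\top x|\le C$ and $\|u\|\le C\sqrt d$, such that on i.i.d. data*
$$r_t(u)\ge c\,\frac dt\ln\big(2+\min\{C,\,t/d\}\big).$$

Taking $C=B/\sqrt d$ shows that the better of (5) and Corollary 1 is optimal for Euclidean balls with $B\ge\sqrt d$. This is the last row of the table in Section 1.1.

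## 6 Summary

On randomly ordered data, logistic regression needs neither normalization nor a norm constraint. A flat prior with random example weights attains the minimax excess loss at every round, in polynomial time. The same argument applies to every log-concave likelihood.

Some questions remain. Our bounds hold in expectation, and we do not have high probability versions. The sum of our per-round bounds can exceed the classical regret lower bound, of order $d\ln(T/d)$, by a logarithmic factor. Finally, posterior sampling costs far more than a gradient step, and we have not evaluated the method experimentally.

## 7 Appendix (Proofs)

### 7.1 Proof of Lemma 1

Let $V=\rho+\sum_i\beta_i\ell_i$. We shrink the domain toward $u$, as in Blum and Kalai (1999). For $0\le s<1$, the map $w\mapsto(1-s)w+su$ sends $\mathcal W$ into itself and multiplies volume by at least $(1-s)^d$. Hence
$$(1-s)^d\int_{\mathcal W}e^{-V((1-s)w+su)}\,dw\le\int_{\mathcal W}e^{-V(w)}\,dw.\tag{7}$$
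Equality holds at $s=0$, so the right derivative of the left side is nonpositive there. Since $V$ is Lipschitz on $\mathcal W$, we may differentiate under the integral. This gives
$$\mathbb E_\pi\langle\nabla V(w),w-u\rangle\le d.\tag{8}$$
The first claim follows from $V(w)-V(u)\le\langle\nabla V(w),w-u\rangle$ and $\rho\ge0$.

For any finite convex $f$, convexity and Jensen's inequality give
$$\mathbb E_\pi\langle\nabla f(w),w-\bar w\rangle\ge\mathbb E_\pi f-f(\bar w)\ge0.$$
Thus each $h_i$ is nonnegative, and so is the corresponding term for $\rho$. Taking $u=\bar w$ in (8) gives $\sum_ih_i\le d$. ∎

### 7.2 Proof of Theorem 1

Let $Z=\int_{\mathcal W}\prod_jF_j$ and $Z_i=\int_{\mathcal W}\prod_{j\ne i}F_j$. These are positive, because each $F_j$ is positive on the relative interior of $\mathcal W$. If example $i$ comes last, then $e^{-m_t}=Z/Z_i$.

By concavity, and then by dropping nonnegative terms from the expanded product,
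$$\prod_jF_j((1-s)w+su)\ge(1-s)^t\prod_jF_j(w)+s(1-s)^{t-1}\sum_iF_i(u)\prod_{j\ne i}F_j(w).$$
Inequality (7) is only a change of variables, so it holds with $e^{-V}=\prod_jF_j$. Therefore
$$(1-s)^{d+t}Z+s(1-s)^{d+t-1}\sum_iF_i(u)Z_i\le Z.$$
Subtract $(1-s)^{d+t}Z$, divide by $sZ$, and let $s\to0$. We obtain $\sum_iF_i(u)Z_i/Z\le d+t$. Dividing by $t$ gives the first claim, and Jensen's inequality gives the second. ∎

### 7.3 Proof of Lemma 2

Give the last example its own independent weight $\beta_t\sim\omega/|\omega|$. Equivalently, attach independent weights to all $t$ examples and then shuffle them. The law $\pi$ of Lemma 1 does not depend on the shuffle, and it is proportional to $e^{-\beta_t\ell_t}\pi_t$. So $g'(\beta_t)=\mathbb E_\pi\ell_t$ and $h(\beta_t)=h_t$.

The last example is uniform among the $t$, so Lemma 1 gives
$$\mathbb E[\beta_tg'(\beta_t)]=\frac1t\,\mathbb E\sum_i\beta_i\,\mathbb E_\pi\ell_i\le\mathbb E[\beta_t]\,\bar\ell(u)+\frac{d+\rho(u)}t,\qquad\mathbb E\,h(\beta_t)\le\frac dt.$$
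The functions $g$ and $h$ are independent of $\beta_t$. Integrate out $\beta_t$ and multiply by $|\omega|$. ∎

### 7.4 Proof of Theorem 2

Let $v=-g''$. Work under the law proportional to $e^{-b\ell_t}\pi_t$, and put $f=\ell_t-g'(b)$. Then $v(b)=\mathbb Ef^2$ and $v'(b)=-\mathbb Ef^3$. We first show that $|v'|\le\sigma v$.

In case (a) this follows from $|f|\le\sigma$. In case (b) the law is $\lambda$-strongly log-concave, so $\operatorname{Var}\phi\le\lambda^{-1}\mathbb E\|\nabla\phi\|^2$ for Lipschitz $\phi$ (Brascamp and Lieb, 1976). Taking $\phi=f^2$ gives $\operatorname{Var}f^2\le\sigma^2v$. By Cauchy–Schwarz,
$$|\mathbb Ef^3|=|\operatorname{Cov}(f,f^2)|\le\sigma v.$$

Let $a=1/(3\sigma)$. By Gronwall's inequality, $\max v\le e\min v$ on $[0,3a]$. Hence
$$g(3a)-3a\,g'(a)=\int_0^as\,v(s)\,ds-\int_a^{3a}(3a-s)\,v(s)\,ds\le\frac{a^2}2\max v-2a^2\min v\le0.$$
It follows that
$$m_t=g(3a)+\int_{3a}^1g'(b)\,db\le3a\,g'(a)+\int_{3a}^1g'(b)\,db=\int b\,g'(b)\,\omega(db).$$
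The measure (1) has $\int b\,\omega(db)=1$ and $|\omega|=3+\ln\sigma$. Lemma 2 completes the proof. ∎

### 7.5 Proof of Lemma 3

Write $L=\mathbb E_\nu\ell$ and $H=\mathbb E_\nu\langle\nabla\ell(w),w-\bar w\rangle$. Replace $w$ by the linear forms on which $\ell$ depends. This preserves log-concavity and all three expectations in the lemma. After restricting to the affine hull of the support, we may assume that $\mu$ has a density in dimension at most $k$. In dimension zero, $\ell$ is constant and the claim is clear.

*An intermediate law.* For $a\ge0$ let $Z(a)=\mathbb E_\mu e^{-(\ell-a)_+}$. This function is continuous and nondecreasing, and it equals $1$ for large $a$. Choose $a$ with $Z(a)=\min\{1,2Z(0)\}$, and set
$$\mu'\propto e^{-(\ell-a)_+}\mu,\qquad f=e^{-\min\{\ell,a\}},\qquad\bar f=\mathbb E_{\mu'}f=\frac{Z(0)}{Z(a)}=\max\{Z(0),\tfrac12\}.$$
Then $\mu'$ is log-concave, $0<f\le1$, and $\nu=(f/\bar f)\,\mu'\le2\mu'$. Considering separately the cases $Z(0)\ge\frac12$ and $Z(0)<\frac12$ gives
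$$\min\{1,-\ln Z(0)\}\le2(1-\bar f).\tag{9}$$
Choose coordinates in which $\mu'$ has identity covariance. This changes neither $L$ nor $H$.

*The mean gradient.* A log-concave density on the line with unit variance is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). So the marginal of $\nu$ along any unit vector has density at most $2$. Its mean absolute deviation is therefore at least $\int_0^{1/4}(1-4s)\,ds=1/8$. For every vector $\xi$ we obtain
$$\|\xi\|\le8\,\mathbb E_{w'\sim\nu}|\langle\xi,w'-\bar w\rangle|.\tag{10}$$

Let $w$ and $w'$ be independent with law $\nu$, and put
$$D=\ell(w')-\ell(w)-\langle\nabla\ell(w),w'-w\rangle.$$
Then $D\ge0$ by convexity, and $\mathbb ED=H$. Centering in $w'$ gives
$$\langle\nabla\ell(w),w'-\bar w\rangle=(\ell(w')-L)-(D-\mathbb E_{w'}D).$$
The mean absolute deviation of a nonnegative variable is at most twice its mean. Applying (10) with $\xi=\nabla\ell(w)$ and averaging over $w$ yields
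$$\mathbb E_\nu\|\nabla\ell\|\le16(L+H).$$

*Isoperimetry.* We have $|f-\bar f|\le1$, and $\|\nabla f\|\le f\|\nabla\ell\|$ almost everywhere. By (6),
$$\operatorname{Var}_{\mu'}f\le\mathbb E_{\mu'}|f-\bar f|\le\psi_k\,\mathbb E_{\mu'}\big[f\|\nabla\ell\|\big]=\psi_k\,\bar f\,\mathbb E_\nu\|\nabla\ell\|\le16\,\psi_k\,\bar f\,(L+H).$$
Since $f\ge1-\ell$,
$$1-L\le\mathbb E_\nu f=\bar f+\frac{\operatorname{Var}_{\mu'}f}{\bar f}\le\bar f+16\,\psi_k(L+H).$$
Thus $1-\bar f\le17\,\psi_k(L+H)$, and (9) gives the lemma. ∎

### 7.6 Proof of Theorem 3

If $\bar\ell(u)>M$ there is nothing to prove, so assume $\bar\ell(u)\le M$. Let $A=34\,\psi_kM$.

The function $g$ is nonnegative and nondecreasing, and $M\ge1$. Considering separately the cases $g(\epsilon)\le1$ and $g(\epsilon)>1$ gives
$$\min\{g(1),M\}\le g(1)-g(\epsilon)+M\min\{1,g(\epsilon)\}.$$
Apply Lemma 3 with $\mu=\pi_t$ and $\ell=\epsilon\ell_t$. It bounds the last term by $A\,(\epsilon g'(\epsilon)+h(\epsilon))$. Since $h\ge0$,
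$$\min\{m_t,M\}\le\int\big(b\,g'(b)+h(b)\big)\,\omega(db).$$
The measure (2) has $\int b\,\omega(db)\le1+A\epsilon$ and $|\omega|=A+\ln(1/\epsilon)$. By Lemma 2,
$$\mathbb E\min\{m_t,M\}\le\bar\ell(u)+A\epsilon\,\bar\ell(u)+\frac{2d}t\Big(A+\ln\frac1\epsilon\Big).$$
Finally, $A\epsilon\,\bar\ell(u)\le A\epsilon M=Ad/t$. ∎

### 7.7 Proof of Corollary 1

We construct $C_t$ so that, for every labeling and every $u\in\mathbb R^d$, some $u'\in\mathcal W_t^{C_t}$ has $\bar\ell(u')\le\bar\ell(u)+1/t$.

If $\bar\ell(u)>\ln K$, take $u'=0$. Otherwise let $z_{ij}=(x_iu)_{y_i}-(x_iu)_j$, so that
$$\ell_i(u)=\ln\Big(1+\sum_{j\ne y_i}e^{-z_{ij}}\Big).$$
Every $z_{ij}$ is at least $-t\ln K$. Let $a_{ij}$ be $\min\{z_{ij},\ln(2Kt)\}$, rounded down to a multiple of $1/(2t)$. The truncation and the rounding each raise $\ell_i$ by at most $1/(2t)$. So any $u'$ whose outputs satisfy $z'_{ij}\ge a_{ij}$ has $\bar\ell(u')\le\bar\ell(u)+1/t$.

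Let $E$ be the linear space of attainable output vectors. These inequalities define a nonempty polyhedron in $E$. Only finitely many such polyhedra arise over all $u$ and all labelings. Let $C_t$ be the least positive integer such that each of them contains a point with entries in $[-C_t,C_t]$. Any larger value also works.

For rational inputs, the orthogonal projector $P$ onto $E$ can be computed in polynomial time, and $E=\{z:Pz=z\}$. A nonempty rational polyhedron contains a point whose bit size is bounded by a fixed polynomial in the size of its description (Schrijver, 1986, Chapter 10). We may therefore take $C_t=2^{q(t,K,s)}$, where $q$ is a fixed polynomial and $s$ is the largest bit size of an entry of $P$. Both choices of $C_t$ are unchanged by reordering the inputs or by an invertible linear map of the features.

Now apply Theorem 3 to $u'$ with $k=K-1$. Using (3), $M\ge1$ and $\ln(tM/d)\le2M$, we obtain
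$$r_t(u)\le\frac1t+\frac dt+\frac dt\,(102\,\psi_{K-1}M+4M)\le108\,\psi_{K-1}\frac{dM}t.\qquad∎$$

### 7.8 Proof of Corollary 2

By concavity, $(1-e^{-\eta})\min\{\ell,1\}\le1-e^{-\eta\ell}$ for $\ell\ge0$. Let $m_t$ be the mix loss of $\eta\ell_t$. The mean of $1-e^{-\eta\ell_t}$ under $\pi_t$ is $1-e^{-m_t}\le\min\{m_t,1\}$. Apply Theorem 3, and use $\eta/(1-e^{-\eta})\le1+\eta$ and $\psi_d=O(\ln(2t))$. ∎

### 7.9 Proof of Theorem 4

*The learner.* For $t<2d$, predict uniformly, so that $r_t(u)\le\ln2$. For $t\ge2d$ we use a progressive mixture (Barron, 1987; Catoni, 2004).

Let $n=\lfloor t/2\rfloor$, and let $J$ be the least positive integer with $e^{2^J}\ge t/d$. We define experts $0,\dots,J$. Each predicts on a new input by running round $n+1$ of RTB on the first $n$ examples and that input, with fresh randomness. Expert $0$ uses the settings of Corollary 1. Expert $j\ge1$ uses those of (4) with $C=e^{2^j}$.

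Draw $s$ uniformly from $\{n,\dots,t-1\}$. Weight expert $j$ by $2^{-j-1}$ times its likelihood on examples $n+1,\dots,s$, and predict with the normalized mixture. Every expert is invariant, so the learner is too.

*The bound.* By exchangeability, the mixture for a given $s$ has the same expected loss on example $t$ as on example $s+1$. Summed over $s$, the latter losses telescope to the loss of a Bayesian mixture on examples $n+1,\dots,t$. That loss is at most the total loss of expert $j$ on these examples plus $(j+1)\ln2$. Using exchangeability again, for every $j$,
$$r_t(u)\le r^{(j)}_{n+1}(u)+\frac{(j+1)\ln2}{t-n},$$
where $r^{(j)}_{n+1}$ is the excess loss of expert $j$ at round $n+1$.

If $C(u)>t/d$, take $j=0$ and use Corollary 1. Otherwise take the least $j\ge1$ with $e^{2^j}\ge C(u)$. Then $j\le J$ and $2^j\le\max\{2,2\ln C(u)\}$, and (4) gives $r^{(j)}_{n+1}(u)\le(4+2^j)d/(n+1)$. This proves the per-round bound. Summing over $t$ gives the regret bound.

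*The running time.* We use the following consequence of the rounding and sampling algorithms of Lovász and Vempala (2007), with the ellipsoid method supplying a starting point. Suppose a convex body has a membership oracle and lies between balls of radii $r$ and $R$ about the origin. Suppose $V$ is convex, $G$-Lipschitz and given by an evaluation oracle. Then the law proportional to $e^{-V}$ on the body can be sampled to total variation error $\delta$ in time polynomial in $d$, $1/\delta$, $\ln(R/r)$ and $\ln(2+GR)$.

Each domain we use is a symmetric polytope, full-dimensional in a rational subspace. Its facet normals have polynomial bit size, and the logarithm of its output bound is polynomial by Section 7.7. Hence $\ln(R/r)$ and $\ln(2+GR)$ are polynomial in the input length. For the same reason, polynomially many bits of each $\beta_i$ suffice.

Replace the expectation in step 4 of RTB by an average over $N$ independent approximate samples. The expected error in each probability is at most $N^{-1/2}+\delta$. After smoothing, the log loss is $(K/\gamma)$-Lipschitz in that probability. Taking $N^{-1/2}$ and $\delta$ at most $\gamma/(Kt)$ adds at most $2/t$ to each expert's expected loss. The learner makes $O(tJ)$ such evaluations at round $t$. The same implementation applies to Corollary 1 for any $K$. ∎

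### 7.10 Proof of Theorem 5

We use two random families of distributions. In each, certain special inputs have probability $p=1/(2t)$ apiece and deterministic labels. The remaining probability is on $x=0$, with a fair coin as its label. At $x=0$ the comparator loses $\ln2$ and the learner loses at least $\ln2$ in expectation, so we may ignore this input. A given special input is absent from the $t-1$ training examples with probability at least $1/2$.

*First family.* The special inputs are the $d$ coordinate vectors, with independent uniform signs as labels. Let $u$ be the vector of these signs. Its outputs are at most $1$ in absolute value, and $\|u\|=\sqrt d$. On an unseen input, any learner has expected loss at least $\ln2$. The average excess loss is therefore at least
$$dp\,\big(\tfrac12\ln2-\ln(1+e^{-1})\big)\ge0.03\,dp.$$
Let $N=\lfloor\min\{(C/2)^{1/3},\,t/d\}\rfloor$. If $N<4$, then $\min\{C,t/d\}<128$ and this already proves the theorem. From now on assume $N\ge4$.

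*Second family.* We hide one positive example on a circle, a device familiar from active learning (Dasgupta, 2004). Form $m=\lfloor d/3\rfloor$ disjoint blocks of three coordinates. In each block, place the $N$ inputs
$$v_j=\tfrac1{\sqrt2}(\cos\alpha_j,\ \sin\alpha_j,\ 1),\qquad\alpha_j=2\pi j/N.$$
Their total probability over all blocks is $mNp\le1$. In each block choose an index $I$ uniformly and independently. Label $v_I$ positive and the others negative. In that block, let
$$u=\sqrt2\,N^3\big(\cos\alpha_I,\ \sin\alpha_I,\ -\cos^2(\pi/N)\big).$$
The output on $v_j$ is $N^3\big(\cos(\alpha_j-\alpha_I)-\cos^2(\pi/N)\big)$. It has the sign of the label. Its absolute value is at least $N^3\sin^2(\pi/N)\ge4N$ and at most $2N^3\le C$. Also $\|u\|\le2N^3\sqrt m\le C\sqrt d$. The comparator's expected loss on the special inputs is at most $mNp\,e^{-4N}\le mp/100$.

Averaged over the hidden indices, log loss is minimized by the posterior predictive distribution. It therefore suffices to bound the loss of that predictor from below.

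Fix a block, and let $U$ be the number of its inputs that are absent from the training set. The training inputs are independent of $I$. Given them, $v_I$ is absent with probability $U/N$. In that event, the posterior of $I$ is uniform on the $U$ absent indices. If the test input is then $v_I$, which has probability $p$, the predictor loses $\ln U$.

Since $\mathbb EU\ge N/2\ge2$, Jensen's inequality shows that the expected loss on the special inputs is at least
$$mp\,\frac{\mathbb E[U\ln U]}N\ge\frac{mp}2\ln\frac N2\ge\frac{mp}4\ln N.$$
The average excess loss is thus at least $\frac15\,mp\ln N$, and some member of the family attains at least this average. Finally, $m\ge d/5$ and $\min\{C,t/d\}\le2(N+1)^3$, which gives the stated bound. ∎
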